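# Exactly Equivariant Convolutions on the Pixel Grid and Their Optimal Locality

Claude

*Autonomous unpublished manuscript*

**Abstract.** Filter parametrization makes convolutions rotation equivariant in the continuous domain. On square pixels, existing parametrizations are only approximately equivariant, or discard high frequencies. We show that on the infinite grid $\mathbb Z^2$, equivariance can be exact at every angle with nothing discarded. Cutting the square of frequencies into countably many pieces and reassembling them into a disc gives a unitary action of $O(2)$ on pixel images under which every convolution is exactly steerable. The action is the usual rotation on the Nyquist disc, and it extends the symmetries of the grid. Rotated filters may have infinite support, but the action is local: all but $O(\log\log r/r)$ of the energy of a pixel lands within distance $r$ of its rotated position. We prove that this rate is optimal among all local unitary actions of $SO(2)$ that steer every convolution and are the usual rotation on the Nyquist disc. The proof rests on a sharp quantitative form of the impossibility of squaring the circle with scissors. For random filters and flat-spectrum images, truncation to $p\times p$ filters gives relative mean-square equivariance error $O(\log p\log\log p/p)$. No area-preserving rearrangement of frequencies that extends a fixed non-grid rotation of the Nyquist disc does better than order $\log p/p$.

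## 1 Introduction

Convolutional networks gain much of their efficiency from commuting with shifts, and a long line of work seeks the same gain from rotations. The square grid is preserved only by quarter turns and reflections. For other angles, one expands a filter in basis functions, rotates these in the continuous domain, and samples the result.

Two requirements then compete. The basis should represent every discrete filter, and it should survive rotation without aliasing. Harmonic bases [4], [5] favor the second requirement by limiting the bandwidth. The F-Conv of Xie, Zhao, Xu and Meng [1] meets the first one exactly with Fourier bases. It reduces aliasing by moving each block of high frequencies to its lowest alias, which leaves a centered square of frequencies. However, a $45^\circ$ rotation carries about $17\%$ of that square outside itself. The equivariance in [1] is accordingly exact only in the continuous domain, and the discrete error bound needs smooth inputs.

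This paper asks whether both requirements can be met exactly on the grid, and at what cost. We continue the idea of moving blocks of frequencies until the square has become a disc. Our contributions are as follows.

1) We construct a filter parametrization with zero representation error that is closed under all rotations and reflections. Its convolutions are exactly equivariant on every square-summable image, for a rotation that extends the usual one from the Nyquist disc to all frequencies (Theorem 2). The same holds for networks with filtered nonlinearities.

2) We determine the cost, which is spatial decay. The optimal energy leakage beyond distance $r$, among the *exact rotations* of Definition 1, is $\Theta(\log\log r/r)$ (Theorems 2 and 4). The geometric core is Theorem 1: in a measurable squaring of the circle with countably many pieces, the least total boundary length at resolution $\delta$ has order $\log\log(1/\delta)$.

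3) For random $p\times p$ filters and flat-spectrum images, the mean-square equivariance error tends to zero with $p$, with no loss of representation accuracy. Its rate is within a factor $\log\log p$ of the best possible for area-preserving frequency maps that extend the rotation of the Nyquist disc (Theorems 3 and 5).

Section 2 reviews earlier work and defines exact rotations. Section 3 gives the parametrization, Section 4 the convolutions, and Section 5 the lower bounds. Section 6 concludes. All proofs are in the supplementary material that follows it.

## 2 Related Work and Prior Knowledge

### 2.1 Equivariant CNNs

G-CNN [2] and HexaConv [3] are exactly equivariant under the symmetries of their lattices. Larger groups are handled by filter parametrization [1], [4]–[6]. The discrete error bound of [1] was later extended to whole networks [7] and to learnable groups [8]. These bounds assume bounded derivatives and vanish only as the mesh is refined. Alias-free networks [9] restrict signals to a disc of frequencies, which discards the corners of the spectrum. We borrow their filtered nonlinearity.

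Lossless rotations of pixel images have also been studied. The three-shear method [10] is unitary with sinc interpolation, but its rotations do not compose exactly. The finite oscillator model [11] gives a unitary group action that is not designed to respect convolution. Elser found a fundamental domain of $\mathbb Z^2$ with eightfold symmetry (see [12]), which amounts to a choice of aliases closed under $45^\circ$ rotations.

Dubins, Hirsch and Karush [13] proved that a square cannot be cut into finitely many Jordan domains that form a disc. Laczkovich [14] squared the circle with finitely many arbitrary pieces, which can be taken measurable [15] and with boundaries of dimension below two [16]. Our construction allows countably many pieces and is much more elementary. Our lower bound applies to all measurable solutions.

### 2.2 Prior Knowledge about Equivariance

A map is equivariant if it intertwines given group actions on its input and output. On the grid, the action itself has to be specified.

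Write $e(t)=e^{2\pi it}$. An image $I\in\ell^2(\mathbb Z^2)$ has transform $\hat I(\xi)=\sum_nI(n)e(-n\cdot\xi)$ on $Q=[-\frac12,\frac12)^2$. Let $\mathcal N=\{|\xi|\le\frac12\}$ be the Nyquist disc, $H$ the group of eight symmetries of the square, and $\mathbf 1_n$ the unit impulse at pixel $n$.

**Definition 1.** An *exact rotation* is a strongly continuous unitary representation $A\mapsto U_A$ of $SO(2)$ on $\ell^2(\mathbb Z^2)$ with three properties.

- **(E1) Steerability.** For every $A$ and every finitely supported filter $w$, there is a filter $w^A$ with bounded transform such that $U_A(w*I)=w^A*U_AI$ for all $I$.
- **(E2) Fidelity.** If $\hat I$ is supported in $\mathcal N$, then $\widehat{U_AI}(\xi)=\hat I(A^{-1}\xi)$ on $\mathcal N$.
- **(E3) Locality.** The *leakage*
$$\Lambda(r)=\sup_{A,\,n}\sum_{|m-An|>r}|(U_A\mathbf 1_n)(m)|^2$$
tends to zero as $r\to\infty$.

The usual rotation moves corner frequencies out of $Q$, so (E2) cannot be required on all of $Q$. Property (E3) requires that content at $n$ still arrives near $An$, whatever its frequency. It excludes the trivial solution that rotates $\mathcal N$ and leaves the corners alone.

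Throughout, $|X|$ is area, and partitions and bijections are understood up to null sets. The symbols $c$, $C$ and $\lesssim$ refer to positive absolute constants unless stated otherwise.

## 3 Filter Parametrization Framework

**Fourier bases.** A choice of aliases is a fundamental domain of $\mathbb Z^2$ in the frequency plane. The choice in [1] is $Q$. No choice works at all angles.

**Remark 1.** *No rotation-invariant measurable set is a fundamental domain of $\mathbb Z^2$.*

We therefore move blocks of frequencies by arbitrary vectors. Let $\mathbb D$ be the centered disc of area one. For a countable measurable partition $\{P_j\}$ of $Q$, put
$$\omega(\delta)=\sup_{|a|\le\delta}\sum_j|P_j\triangle(P_j+a)|.$$
The ratio $\omega(\delta)/\delta$ measures the total boundary length at resolution $\delta$.

**Theorem 1.**

*(a) There is a bijection $T:Q\to\mathbb D$ that is a translation on each of countably many pieces, commutes with $H$, is the identity on $Q\cap\mathbb D$, and satisfies*
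$$\omega(\delta)\le C\delta\log\log(1/\delta)\qquad(0<\delta\le1/16).$$

*(b) If the pieces of a countable measurable partition of $Q$ can be moved by isometries to partition $\mathbb D$, then*
$$\omega(\delta)\ge c\,\delta\log\log(1/\delta)$$
*for all $\delta$ below an absolute constant.*

In particular, the circle cannot be squared with countably many pieces of finite total perimeter.

**Proposed bases and filter parametrization.** Fix $T$ as in Theorem 1(a). Let $PW$ be the space of functions in $L^2(\mathbb R^2)$ with spectrum in $\mathbb D$. Define a unitary map $W:\ell^2(\mathbb Z^2)\to PW$ by
$$\widehat{WI}=\hat I\circ T^{-1}.$$
The basis functions are $\psi_n=W\mathbf 1_n$, and a discrete filter $w$ is represented by
$$Ww=\sum_nw(n)\psi_n.$$
We discretize with $W^{-1}$, which is ordinary sampling for functions with spectrum in $Q\cap\mathbb D$. The basis is orthonormal, and every filter is represented with zero error. Since $PW$ is rotation invariant, a rotated filter is also represented with zero error.

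## 4 Equivariant Convolution Framework

### 4.1 Rotation of Images and Filters

For $A\in O(2)$, let $\pi_Af(x)=f(A^{-1}x)$. Images and filters are both rotated by
$$U_A=W^{-1}\pi_AW.$$
Equivalently,
$$\widehat{U_AI}=\hat I\circ R_A^{-1},\qquad R_A=T^{-1}AT.\tag{1}$$

### 4.2 Equivariant Convolutions on the Discrete Domain

We use the three layer types of [1]. Let $S$ be a finite subgroup of $O(2)$. One may also take $S=O(2)$, with Haar integrals in place of sums. A feature map is a family of images $F=(F^B)_{B\in S}$, and $A\in S$ sends it to $(U_AF^{A^{-1}B})_{B\in S}$. The filters $w$ and $w_A$ are arbitrary real $p\times p$ arrays, with $A\mapsto w_A$ bounded and measurable.

**Input layer.** $(\Psi\star I)^B=(U_Bw)*I$.

**Intermediate layers.** $(\Phi\star F)^B=\sum_{A\in S}(U_Bw_A)*F^{BA}$.

**Output layer.** $\Upsilon\star F=\sum_{B\in S}(U_Bw)*F^B$.

**Activation.** For Lipschitz $\sigma$ with $\sigma(0)=0$, such as ReLU, apply $\tilde\sigma(I)=W^{-1}\Pi\,\sigma(WI)$ to each channel. Here $\Pi$ is the orthogonal projection onto $PW$.

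**Theorem 2.** *The operators (1) form a unitary representation of $O(2)$ that preserves real images and restricts to an exact rotation. Moreover:*

*(i) $U_A(w*I)=U_Aw*U_AI$ for all $A$, all $I$, and all $w$ with bounded transform. For $A\in H$, $U_AI(n)=I(A^{-1}n)$.*

*(ii) Every network composed of the four layers above is exactly $S$-equivariant on all real images in $\ell^2(\mathbb Z^2)$.*

*(iii) $\Lambda(r)\le C\log\log r/r$ for $r\ge16$, uniformly over $A\in O(2)$.*

No smoothness or band limit is assumed, and the error is zero at any depth. The convolution layers also commute with pixel shifts. The activation commutes instead with the translations transported from $PW$. For integer vectors, these agree with pixel shifts on the frequencies in $Q\cap\mathbb D$, and differ by a constant phase on each other piece.

### 4.3 Filters of Finite Size

The filters $U_Aw$ may have infinite support, so we next consider truncation. For odd $p$, let $\mathcal W_p$ be the space of filters supported in $\{|n|\le p/2\}$. These are the $p\times p$ filters with a circular mask. Let $\Pi_p$ be the projection onto $\mathcal W_p$.

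For an image operator $U$ and a rule $\rho:\mathcal W_p\to\mathcal W_p$ for rotating filters, define
$$\mathcal E_p(U,\rho)=\frac{\mathbb E\,\|\rho(w)*U\mathbf 1_0-U(w*\mathbf 1_0)\|^2}{\mathbb E\,\|w\|^2},$$
where $w\in\mathcal W_p$ has independent standard normal entries. For the operators considered here, any image with $|\hat I|=1$ gives the same value as $\mathbf 1_0$.

**Theorem 3.** *For the operators (1), all $A\in O(2)$ and all odd $p>16$,*
$$\mathcal E_p(U_A,\Pi_pU_A)\le C\,\frac{\log p\,\log\log p}{p}.$$

The rule $\Pi_pU_A$ is the identity at $A=\mathrm{Id}$, so the representation error is still zero.

## 5 Optimality Results

The first lower bound does not assume that the rotation comes from a dissection.

**Theorem 4.** *There are absolute constants $c,r_0>0$ such that every exact rotation satisfies*
$$\Lambda(r)\ge c\,\frac{\log\log r}{r}\qquad(r\ge r_0).$$

The proof shows that every exact rotation conceals a dissection of $Q$ into rotation-invariant sets.

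The second lower bound needs neither the group law nor locality. The operator may depend on $p$, and the filter rule may be nonlinear.

**Theorem 5.** *Let $A\in SO(2)\setminus H$. There is $c_A>0$ such that the following holds for all sufficiently large $p$, depending only on $A$. Suppose that $\widehat{UI}=\mu\cdot\hat I\circ R^{-1}$, where $|\mu|=1$ and $R$ is an area-preserving bijection of $Q$ equal to $A$ on $\mathcal N$. Then every measurable rule $\rho$ satisfies*
$$\mathcal E_p(U,\rho)\ge c_A\frac{\log p}{p}.$$

By Step 1 of Section D, every operator of an exact rotation has this form.

## 6 Conclusion

Zero representation error and exact rotation equivariance are compatible on the infinite pixel grid, once the corner frequencies are rearranged into a disc. Within Definition 1, the unavoidable cost is a leakage of order $\log\log r/r$. Three questions remain open: the corresponding rates in three dimensions, exact analogues on finite images, and the best rate for a rotation group of given finite order. We have not tested the construction experimentally.

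## Supplementary Material

### A. Proofs of Remark 1 and Theorem 1(a)

For Remark 1, such a set $E$ would have area one. Its set of radii therefore has a density point $\rho>\frac12$. The circles of radius $\rho$ about $0$ and $e_1$ cross transversally. Hence $|E\cap(E+e_1)|>0$, a contradiction.

We turn to Theorem 1(a). The construction will not depend on $\delta$. Define the *cost* of a piecewise isometry as the area of the set of points whose $\delta$-disc is not contained in their own piece. The cost is unchanged by inversion and is subadditive under composition. A convex piece contributes at most $\delta$ times its perimeter, and at most its area. Finally, $\omega(\delta)$ is at most twice the cost.

Let $Z=\{0<x_2<x_1\}$, a fundamental sector for $H$. The sets $\Omega_1=(Q\setminus\mathbb D)\cap Z$ and $\Omega_2=(\mathbb D\setminus Q)\cap Z$ have equal area.

**Step 1: triangles.** Put $N_k=2^{2^k}$ for $k\ge1$. Let $D_k^-$ be the regular $N_k$-gon inscribed in $\mathbb D$ with a vertex on the first axis. Let $D_k^+$ be the circumscribed polygon touching at the same points. Note that $Q\subset D_1^+$.

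The layers $D_{k+1}^-\setminus D_k^-$ and $D_k^+\setminus D_{k+1}^+$ have thickness $O(N_k^{-2})=O(1/N_{k+1})$. The rays at multiples of $\pi/N_{k+1}$ cut them into convex cells with at most four sides and diameter $O(1/N_{k+1})$. Add $D_1^-$ as one more inner cell. Intersect the outer cells with the convex set $Q\cap Z$ and the inner cells with the convex set $Z\setminus Q$, and triangulate.

This partitions $\Omega_1$ and $\Omega_2$ into triangles. Generation $k$ has $O(N_{k+1})$ triangles of diameter $O(1/N_{k+1})$. For a triangle $\Delta$, let $d=d(\Delta)$ be the least power of two that is at least its diameter. Then
$$\sum_\Delta\min(\delta d,d^2)\lesssim\delta+\sum_k\min(\delta,1/N_{k+1})\lesssim\delta\log\log(1/\delta).\tag{2}$$

**Step 2: rectangles.** We use classical polygon dissections (compare [17]) and track their length. Cut a triangle along the midline parallel to its longest side, and give the small part a half turn. The result is a parallelogram spanned by $u,v$, with $|v|\le|u|\le d$ and $|u|>d/2$. After a quarter turn if necessary, $|u_1|\ge d/3$.

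The parallelograms spanned by $(u,v)$ and $(u,v+tu)$ are fundamental domains for translation by $u$ on the same strip. So one can be cut into convex pieces that translate onto the other, with total cut length at most $|v+tu|$. Apply three such shears:

1. Replace $v$ by a vector $v'$ parallel to $de_2-u$. Its length is $|\det(u,v)|\,|de_2-u|/(d|u_1|)\le6d$.
2. Replace $u$ by $de_2$.
3. Replace $v'$ by a horizontal vector.

The triangle has become a rectangle of height $d$ and width at most $d$, at cost $O(\min(\delta d,d^2))$.

**Step 3: matching.** Let $\alpha_k$ be the total area of the rectangles of height $2^{-k}$ in both families, and let $\beta_k=\sum_{j\ge k}\alpha_j$. Process the levels $k$ in increasing order.

At level $k$, place the rectangles of height $2^{-k}$ of each family in a row, together with anything carried from the preceding level. Match the common initial parts of the two rows by a translation. Cut the excess of the longer row lengthwise into two halves, and carry them to level $k+1$.

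The two families always have equal unmatched area, and only one of them carries anything. Hence each row at level $k$ has area at most $\beta_k$, and the excess has area at most $\beta_{k+1}$. Almost every point is therefore matched eventually. Cutting the rows at level $k$ costs $O(\delta(2^k\beta_k+2^{-k}))$.

Choose $K$ with $2^{-K}\le\delta<2^{1-K}$, and count everything unmatched after level $K$ at its full area. The total cost is
$$\lesssim\delta\sum_{k\le K}(2^k\beta_k+2^{-k})+\beta_{K+1}\lesssim\delta+\sum_j\min(\delta2^j,1)\,\alpha_j.$$
By (2), this is $O(\delta\log\log(1/\delta))$.

**Step 4: symmetry.** Composing these maps gives a bijection $t:\Omega_1\to\Omega_2$ with the same cost bound. On each piece $P$ it has the form $t(x)=hx+b$ with $h\in H$. For $g\in H$ and $x\in P$, define
$$T(gx)=gx+gh^{-1}b.$$
The sets $T(gP)=gh^{-1}t(P)$ partition $\mathbb D\setminus Q$, and $T$ commutes with $H$. Extend $T$ by the identity on the convex set $Q\cap\mathbb D$. Its cost is at most eight times that of $t$, plus $O(\delta)$. ∎

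### B. Proof of Theorem 1(b)

We prove a stronger statement, which is needed in Section D. Theorem 1(b) is the case of a single class.

**Proposition 1.** *Let $\{P_j\}$ be a countable measurable partition of $Q$ with $\omega(\delta)\le L\delta$. Suppose that the pieces are sorted into classes, and that those in class $i$ can be moved by isometries to partition a rotation-invariant set $E_i$. Suppose also that $E_0\supset\mathcal N$. If $\delta$ is below an absolute constant, then $L\ge c\log\log(1/\delta)$.*

We build an isometry-invariant functional that detects curvature at scale $s$. It is additive except for the boundary length that is lost between the resolutions $s^3$ and $8s$. Summing such losses over scales is an idea from quantitative differentiation [18].

**Step 1: the functional.** Let $s\le2^{-8}$ be a power of two, and put $\tau=s^3$. The *comb* is the finite set
$$\{(is,k\tau):i\in\{-1,0,1\},\ k\in\mathbb Z,\ |k\tau|\le4s\}.$$
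Call $X\subset\mathbb R^2$ *lower* if there are integers $h_i$ with $-s\le h_i\tau<s$ such that a comb point $(is,k\tau)$ lies in $X$ exactly when $k\le h_i$.

For lower $X$, put $d=h_{-1}-2h_0+h_1$. Set $\chi(X)=-\operatorname{sgn}d$ if $|d|\ge2$, and $\chi(X)=0$ otherwise. If the complement $X^c$ is lower, set $\chi(X)=-\chi(X^c)$. In all remaining cases set $\chi(X)=0$. Thus $\chi(X^c)=-\chi(X)$ always. Define
$$\Gamma_s(X)=\frac1s\int_{O(2)}\int_{\mathbb R^2}\chi(AX+z)\,dz\,dA,$$
where $dA$ is Haar probability measure.

This functional is isometry invariant. If $\chi(X)\ne0$, then $X$ contains one of the points $(0,\pm4s)$, so $|\Gamma_s(X)|\le2|X|/s$. The comb has $O(s/\tau)$ points, so
$$|\Gamma_s(X)-\Gamma_s(X')|\lesssim|X\triangle X'|/\tau.\tag{3}$$
Half-planes have $\chi=0$, because rounding an affine sequence gives $|d|<2$. Only the corners of $Q$ contribute to $\Gamma_s(Q)$, and so
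$$|\Gamma_s(Q)|\lesssim s.\tag{4}$$

**Step 2: approximate additivity.** Let $X$ have finite area and be the disjoint union of countably many sets $X_j$. Give each $X_j$ a color, and give $X^c$ one more color. Let $t\ell(t)$ be the area of
$$\{x:x\text{ and }x+u\text{ have different colors}\},$$
averaged over $|u|=t$. Then $\ell(nt)\le\ell(t)$ for positive integers $n$. We claim that
$$\Big|\Gamma_s(X)-\sum_j\Gamma_s(X_j)\Big|\lesssim\big[\ell(\tau)-\ell(8s)\big]+\big[\ell(\sqrt5s)-\ell(2\sqrt5s)\big].\tag{5}$$

Consider seven progressions in the comb: its three columns, the triple
$$(-s,-s),\quad(0,s),\quad(s,3s),$$
and the three mirror images of this triple in the coordinate axes. Call a position of the comb *bad* if the color changes at least twice along one of them.

Suppose that the position is not bad and that some color class $Y$ is lower. The top part of column $i$ then has a single color $Y_i\ne Y$. The displayed triple has colors $Y,Y_0,Y_1$, so $Y_0=Y_1$. Its mirror image gives $Y_0=Y_{-1}$. The comb therefore sees only two colors, and their values of $\chi$ cancel. The other two triples give the same conclusion when the complement of a class is lower.

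So the sum of $\chi$ over all colors vanishes at every position that is not bad. At any position, at most two colors have $\chi\neq0$.

For a progression of $n$ steps of length $t$, take the number of color changes and subtract one if the endpoints differ. This quantity is nonnegative, and is at least one if there are two or more changes. Its integral over all positions is $nt[\ell(t)-\ell(nt)]$. Applying this to the seven progressions proves (5).

Now put $s_k=2^{-8^k}$, $\tau_k=s_k^3$ and $\Gamma_k=\Gamma_{s_k}$. Let $K$ be the largest integer with $\tau_K\ge\delta$, so that $K\asymp\log\log(1/\delta)$. The function $\ell$ is monotone along dyadic scales, and the ranges of scales in (5) are disjoint for different $k$. Therefore
$$\sum_{k\le K}\Big|\Gamma_k(X)-\sum_j\Gamma_k(X_j)\Big|\lesssim\ell(\tau_K)+\ell(\sqrt5s_K).\tag{6}$$

The quantity $t\ell(t)$ is at most the average of $\sum_j|X_j\triangle(X_j+u)|$ over $|u|=t$. This average does not change when the pieces are moved by isometries. For the pieces $P_j$, it is at most $2Lt$ whenever $t\ge\delta$. Applying (6) to $Q$ and to each $E_i$ gives
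$$\sum_{k\le K}\Big|\Gamma_k(Q)-\sum_i\Gamma_k(E_i)\Big|\lesssim L.\tag{7}$$

**Step 3: reduction to annuli.** Convolve $\mathbf 1_{E_i}$ with a radial mollifier supported in the disc of radius $\delta$, and call the result $f_i$. The area $|E_i\triangle(E_i+a)|$ depends only on $|a|$, and its sum over $i$ is at most $L\delta$ for $|a|\le\delta$. Hence
$$\sum_i\|f_i-\mathbf 1_{E_i}\|_1\lesssim L\delta,\qquad\sum_i\|\nabla f_i\|_1\lesssim L.$$

By the coarea formula and Sard's theorem, choose regular values in $(\frac13,\frac23)$ whose superlevel sets $E_i'$ have total perimeter $O(L)$. Then $\sum_i|E_i\triangle E_i'|\lesssim L\delta$. Each $E_i'$ is a finite union of centered annuli, where a disc counts as an annulus. The outer radii of all these annuli sum to $O(L)$. Since $E_0\supset\mathcal N$, one of them is a disc of radius at least $\frac13$.

Use (3), the bound $\sum_{k\le K}\delta/\tau_k\le2$, and (6) for the partition of each $E_i'$ into annuli. Together with (4), (7) and $L\ge1$, these give
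$$\sum_{k\le K}\Big|\sum_{\text{annuli }Y}\Gamma_k(Y)\Big|\lesssim L.\tag{8}$$

**Step 4: the value on an annulus.** Let $D_\rho$ be the centered disc of radius $\rho$, and let $Y=D_b\setminus D_a$. We need four facts.

(i) *Always $|\Gamma_s(Y)|\lesssim b$, and $\Gamma_s(Y)=0$ if $b<s$.* A nonzero value of $\chi$ requires $Y$ to meet all three columns, and requires the comb to be within $O(s)$ of $\partial Y$.

(ii) *If $b-a<s/2$, then $\Gamma_s(Y)=0$.* A set with $\chi\ne0$ contains five points $z$, $z\pm se_1$, $z\pm se_2$. One of the last four is at least $s/\sqrt2$ farther from the center of the annulus than $z$ is.

(iii) *If $b-a>9s$, then $\Gamma_s(Y)=\Gamma_s(D_b)-\Gamma_s(D_a)$.* The comb has diameter less than $9s$, so it cannot meet both $D_a$ and $D_b^c$.

(iv) *If $s^{1/2}\le\rho\le s^{-1/2}$, then $\Gamma_s(D_\rho)=\kappa\rho+O(s)$, with an absolute constant $\kappa>0$.*

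To prove (iv), put $G(x)=\sqrt{\rho^2-x^2}$. A translate of the disc is lower exactly when its upper arc crosses all three columns at heights in $[-s,s)$. This forces the horizontal offset $x$ to satisfy $|x|\le\rho/\sqrt2+s$. The second difference of the three heights is at most $-s^2/\rho\le-4\tau$. Thus $d\le-2$ and $\chi=1$.

For a given $x$, the admissible vertical offsets have measure
$$2s\,(1-|G'(x)|)_++O(s^2/\rho).$$
Positions where the complement is lower contribute equally, by reflection. Integrating in $x$ proves (iv), with $\kappa\rho=4\int(1-|G'|)_+\,dx$.

**Step 5: summation.** We may assume that $K$ is large and $L\le K$. Then all radii are $O(K)$, hence less than $s_k^{-1/2}$ for $k\ge K/2$.

Fix an annulus $Y$. Only $O(1)$ indices $k$ satisfy $b-a\in[s_k/2,9s_k]$, $a\in[s_k,s_k^{1/2}]$ or $b\in[s_k,s_k^{1/2}]$. For these indices use (i). For every other $k\in[K/2,K]$, facts (i)–(iv) give
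$$\Gamma_k(Y)=0\qquad\text{or}\qquad\Gamma_k(Y)\ge\kappa(b-a)-O(s_k^{1/2}b).$$
Hence $\sum_{K/2\le k\le K}\Gamma_k(Y)\ge-Cb$. For the disc of radius at least $\frac13$, fact (iv) shows that this sum is at least $cK$.

Adding over all annuli and using (8) gives $cK-CL\le CL$. Thus $L\gtrsim K$. ∎

### C. Proofs of Theorems 2 and 3

The operators $U_A$ are unitarily conjugate to the $\pi_A$, so they form a strongly continuous unitary representation. The map $T$ is odd, so $W$ and $U_A$ preserve real functions. Composition with $R_A^{-1}$ respects products of transforms, which gives the first part of (i), and also (E1). The properties of $T$ give $R_A=A$ on $\mathcal N$, and $R_A=A$ on all of $Q$ when $A\in H$. This proves (E2) and the rest of (i).

For the intermediate layer, (i) gives
$$\sum_A(U_Bw_A)*U_gF^{g^{-1}BA}=U_g\sum_A(U_{g^{-1}B}w_A)*F^{g^{-1}BA}\qquad(g\in S).$$
The input and output layers are treated in the same way. Both $\Pi$ and $\sigma$ commute with $\pi_g$, so $\tilde\sigma$ commutes with $U_g$. This proves (ii).

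For (iii), put $c_A(\xi)=R_A\xi-A\xi$. On $Q$,
$$u_n(\xi):=e(-n\cdot c_A(\xi))=\sum_m(U_{A^{-1}}\mathbf 1_n)(m)\,e\big(-(m-A^{-1}n)\cdot\xi\big).\tag{9}$$
The series extends $u_n$ to the plane with modulus one.

Let $|a|\le1/r$. Outside a set of area $2\omega(1/r)$, the points $\xi$ and $\xi+a$ lie in one piece of $T$, and the points $AT\xi$ and $AT\xi+Aa$ lie in one piece of $T^{-1}$. For such $\xi$ we have $u_n(\xi+a)=u_n(\xi)$. Parseval's identity gives
$$\sum_m\big|e\big((m-A^{-1}n)\cdot a\big)-1\big|^2\,|(U_{A^{-1}}\mathbf 1_n)(m)|^2\le8\,\omega(1/r).$$
Average over $|a|\le1/r$. When $|m-A^{-1}n|>r$, the average of the first factor is bounded below by an absolute constant. Hence $\Lambda(r)\lesssim\omega(1/r)$, which proves (iii) and (E3).

For Theorem 3, put $r=p/2$. Since $U_A\mathbf 1_0=\mathbf 1_0$,
$$\mathcal E_p=\frac{\sum_{|n|\le r}\|(1-\Pi_p)U_A\mathbf 1_n\|^2}{\dim\mathcal W_p}\lesssim\frac1{r^2}\sum_{|n|\le r}\Lambda(r-|n|)\lesssim\frac1r\sum_{0\le k\le r}\Lambda(k).$$
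Apply (iii) and the bound $\Lambda\le1$. ∎

### D. Proof of Theorem 4

Let $U$ be any exact rotation. Write $A_\theta$ for the counterclockwise rotation by $\theta$, and use $\theta$ as a subscript in place of $A_\theta$.

**Step 1: frequency maps.** By (E1), conjugation by $U_A$ and by its inverse sends shifts to Fourier multipliers. It is therefore an automorphism of the multiplier algebra $L^\infty(Q)$. Such an automorphism is induced by a nonsingular bijection $R_A$ of $Q$. Hence
$$\widehat{U_AI}=\mu_A\cdot\hat I\circ R_A^{-1},\qquad R_{AB}=R_AR_B,$$
where $\mu_A=\widehat{U_A\mathbf 1_0}$ is nonzero almost everywhere. By (E2), $R_A=A$ on $\mathcal N$.

Put $c_A=R_A-A$ and $\mu=\mu_{A^{-1}}$. The function $u_n=\mu\,e(-n\cdot c_A)$ has the expansion (9). Consequently,
$$\|u_n(\cdot+a)-u_n\|_{L^2(Q)}^2\le4\Lambda(r)+(2\pi r|a|)^2.$$
If $c_A(\xi)-c_A(\xi')\notin\mathbb Z^2$, then averaging over $n$ in growing squares gives
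$$\operatorname{mean}_n|u_n(\xi)-u_n(\xi')|^2\longrightarrow|\mu(\xi)|^2+|\mu(\xi')|^2.\tag{10}$$

By Fatou's lemma and (E3), the integral of $|\mu|^2$ over
$$\{\xi:c_A(\xi+a)-c_A(\xi)\notin\mathbb Z^2\}$$
tends to zero as $a\to0$. Averaging over small $a$ shows that almost every $\xi$ lies in a level set of $c_A$ of positive area. So $c_A$ takes countably many values. The bijection $R_A$ is then piecewise isometric and preserves area. Unitarity gives $|\mu_A|=1$.

**Step 2: a bound at one scale.** Multiply the coefficient in (9) by a smooth compactly supported cutoff of $(m-A^{-1}n)/r$, with values in $[0,1]$ and equal to one on the unit disc. Call the resulting function $v_n$. Since $|u_n|=1$, it is $Cr$-Lipschitz, and $\|u_n-v_n\|_{L^2(Q)}^2\le\Lambda(r)$.

Put $\delta=1/(2Cr)$. If $|\xi-\xi'|\le\delta$, then
$$|u_n(\xi)-u_n(\xi')|^2\le\tfrac34+3|(u_n-v_n)(\xi)|^2+3|(u_n-v_n)(\xi')|^2.$$
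Compare this with the limit $2$ in (10). For every area-preserving injection $\zeta$ from a subset of $Q$ into $Q$, we obtain
$$\big|\{\xi:|\zeta\xi-\xi|\le\delta,\ c_A(\zeta\xi)\ne c_A(\xi)\}\big|\le\varepsilon,\qquad\varepsilon:=C'(\Lambda(r)+\delta).\tag{11}$$
The term $\delta$ covers values that are congruent modulo $\mathbb Z^2$ but unequal. These occur only when $R_A\xi$ is within $\delta$ of $\partial Q$.

**Step 3: a map to the plane.** Strong continuity gives $R_\theta\to\mathrm{Id}$ in measure as $\theta\to0$. Apply (11) with $\zeta=R_\theta$ and large $r$, and use (E3). It follows that
$$\eta(\theta):=\sup_\varphi|\{c_\varphi\circ R_\theta\ne c_\varphi\}|\longrightarrow0\qquad(\theta\to0).$$

For $0<|\theta|\le\pi$, define
$$T_\theta\xi=(A_\theta-\mathrm{Id})^{-1}(R_\theta\xi-\xi)=\xi+(A_\theta-\mathrm{Id})^{-1}c_\theta(\xi).$$
Suppose that $c_\varphi(R_\theta\xi)=c_\varphi(\xi)$. Then $R_\varphi R_\theta\xi-R_\varphi\xi=A_\varphi(R_\theta\xi-\xi)$. Since the maps commute, this says that $T_\theta R_\varphi\xi=A_\varphi T_\theta\xi$. If also $c_\theta(R_\varphi\xi)=c_\theta(\xi)$, then $A_\varphi T_\theta\xi-T_\theta\xi=R_\varphi\xi-\xi$, that is, $T_\theta\xi=T_\varphi\xi$. Thus
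$$|\{T_\theta\ne T_\varphi\}|\le\eta(\theta)+\eta(\varphi).$$

There is therefore a map $T:Q\to\mathbb R^2$ with $|\{T_\theta\ne T\}|\to0$. It satisfies $TR_\varphi=A_\varphi T$ almost everywhere, for each $\varphi$. The displacement $j=T-\mathrm{Id}$ takes values in a countable set $V$, vanishes on $\mathcal N$, and obeys (11) in place of $c_A$.

**Step 4: sheets.** The map $T$ need not be injective, so we separate its sheets. Mackey's theorem [19] states that a continuous action of a second countable locally compact group on the measure algebra of a standard probability space is induced by a Borel action. We may thus assume that $R$ is a Borel action.

By Fubini's theorem, after changing $T$ on a null set, there is an invariant set of full measure on which the following hold: $TR_\varphi=A_\varphi T$ for every $\varphi$, $T\xi\ne0$, and $j(R_\varphi\xi)\in V$ for almost every $\varphi$. We work on this set.

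With $\varphi$ uniform on the circle, define an invariant pseudometric by
$$g(\xi,\xi')=\Pr_\varphi\big[j(R_\varphi\xi)\ne j(R_\varphi\xi')\big].$$
It has three properties.

- Distinct points with the same value of $T$ are at distance one. The pseudometric is separable, so the fibers of $T$ are countable.
- The function $\theta\mapsto g(\xi,R_\theta\xi)$ is continuous, by continuity of translation in $L^1$.
- For $|a|\le\delta$, we have $\int_{Q\cap(Q-a)}g(\xi,\xi+a)\,d\xi\le2\varepsilon$. To see this, apply (11) first to $c_\varphi$ with translation by $a$, and then to $j$ with translation by $A_\varphi a$.

Let $q(\xi)$ be the average, over $y$ in the $\delta$-disc about $T\xi$, of
$$\inf\{g(\xi,\xi'):T\xi'=y\}.$$
The infimum over an empty fiber is taken to be one. The function $q$ is invariant. Using $\xi'=\xi+a$ for $y=T\xi+a$ whenever $j(\xi+a)=j(\xi)$, we get $\int q\lesssim\varepsilon$.

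We claim that
$$g(\xi,R_\theta\xi)\le20\,q(\xi)\qquad\text{if }|\theta|\le\pi\text{ and }|A_\theta T\xi-T\xi|\le\delta.\tag{12}$$
We may assume that $q=q(\xi)<1/20$. The $\delta$-discs about $T\xi$ and $A_\theta T\xi$ share more than a third of their area. So for some common $y$, the two infima sum to at most $6q$. Both are attained, and the two minimizers are either equal or at distance one. Hence
$$g(\xi,R_\theta\xi)\le6q\qquad\text{or}\qquad g(\xi,R_\theta\xi)\ge1-6q.$$
The same alternative holds at all smaller angles. Continuity from $\theta=0$ excludes the second case, which proves (12).

**Step 5: the dissection.** For an angle $\alpha$, define the invariant label
$$\lambda_\alpha(\xi)=j(R_{\alpha-\arg T\xi}\,\xi).$$
The pair $(\lambda_\alpha,T)$ is injective. Indeed, if two points have the same pair, then after the indicated rotation they have the same values of $T$ and $j$, and so they coincide.

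Let $\xi'=\xi+a$ with $|a|\le\delta/2$ and $j(\xi')=j(\xi)$. Let $\theta\in[-\pi,\pi]$ represent $\arg T\xi-\arg T\xi'$. Then $|A_\theta T\xi'-T\xi'|\le2|a|\le\delta$. By (12),
$$\Pr_\alpha[\lambda_\alpha(\xi)\ne\lambda_\alpha(\xi')]=g(\xi,R_\theta\xi')\le g(\xi,\xi')+20\,q(\xi').$$

Partition $Q$ into the level sets $P$ of $(\lambda_\alpha,j)$. The last bound shows that $\sum_P|P\triangle(P+a)|$ has mean $O(\varepsilon)$ over $\alpha$ and $|a|\le\delta/2$. Fix an $\alpha$ for which the mean over $a$ is $O(\varepsilon)$, and for which, almost everywhere, $\lambda_\alpha\in V$ on $Q$ and $\lambda_\alpha=0$ on $\mathcal N$. Writing $a=b+(a-b)$ and averaging over $b$ turns the mean bound into $\omega(\delta/2)\lesssim\varepsilon$.

The pieces with a given label $\lambda_\alpha=i$ are translated by $T$ onto disjoint sets. Their union $E_i=T\{\lambda_\alpha=i\}$ is rotation invariant, and $E_0\supset\mathcal N$. Proposition 1 gives
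$$\log\log r\lesssim\varepsilon/\delta\lesssim r\Lambda(r)+1.$$
This proves the theorem for $r$ above an absolute constant. ∎

### E. Proof of Theorem 5

The logarithm has the same origin as the one in time-frequency limiting [20]. We show that an error of smaller order forces $R$ to approach an isometry of the torus $\mathbb R^2/\mathbb Z^2$. Write $d$ for the torus distance, and put $r=p/2$.

**Step 1: kernels.** Let $V$ be the unitary operator with $\widehat{Vw}=\hat w\circ R^{-1}$. No rule does better than $\rho=\Pi_pV$. Put $K(z)=\sum_{|n|\le r}e(n\cdot z)$. Then
$$2\,\mathcal E_p\dim\mathcal W_p\ge\|V^*\Pi_pV-\Pi_p\|_{HS}^2=\iint|K(R\xi-R\xi')-K(\xi-\xi')|^2\,d\xi\,d\xi'.$$

Let $k(t)=rJ_1(2\pi rt)/t$ be the radial profile of the Fourier transform of the disc of radius $r$. We claim that $\|K-k(|\cdot|)\|_{L^2(Q)}^2\lesssim r$. Put $\varsigma(z)=\prod_i\sin(\pi z_i)/(\pi z_i)$. The product $\varsigma K$ is the transform of a union of pixels that differs from the disc by area $O(r)$. Also,
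$$\|(1-\varsigma)K\|_{L^2(Q)}^2\lesssim\sum_i\|(e(z_i)-1)K\|_{L^2(Q)}^2\lesssim r.$$
These two facts prove the claim.

If the theorem fails, there is therefore a sequence of $p$ and $R$ along which
$$J:=\iint\big|k(d(R\xi,R\xi'))-k(d(\xi,\xi'))\big|^2\,d\xi\,d\xi'=o(r\log r).$$

Fix a small $\gamma>0$, on which constants may now depend. Choose $\xi$ and $v$ independently and uniformly in $Q$. Divide the path from $\xi$ to $\xi+v$ on the torus into $N=4\lceil r\rceil$ equal steps.

**Step 2: single steps.** Call a step *long* if $R$ increases the distance between its endpoints by more than $\gamma/r$. Each step has length less than $0.18/r$. The function $J_1(2\pi x)/x$ decreases strictly on $[0,\frac12]$, and afterwards stays below its value at $\frac12$. A long step therefore makes the integrand of $J$ at least $cr^4$.

The endpoints of a step have joint density at most $N^2$. So each step is long with probability $O(J/r^2)=o(\log r/r)$. With probability $1-o(1)$, there are at most $\log r$ long steps, and none among the last $r^{2/3}$ steps.

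**Step 3: blocks.** We use the Bessel estimates
$$|k(t)|\lesssim r^{1/2}t^{-3/2},\qquad k(t)=\pi^{-1}r^{1/2}t^{-3/2}\big(\cos(2\pi rt-\tfrac{3\pi}4)+O(1/(rt))\big).$$
Call $t$ *admissible* if $|k(t)|\ge r^{1/2}t^{-3/2}/10$.

Assume that $|v|\ge\gamma$. Among the integers $m\in[r^{1/3},r^{2/3}]$ for which $m|v|/N$ is admissible, choose one with probability proportional to $1/m$. These integers have bounded gaps, so their total weight is at least $c\log r$. The vector $z=mv/N$ thus has density at most
$$\frac C{\log r}\sum_{m\ge N|z|}\frac{N^2}{m^3}\lesssim\frac1{|z|^2\log r}.$$

Group the steps into blocks of $m$, leaving an incomplete block at the end. There are at most $1/|z|$ complete blocks. Call one *torn* if $R$ sends its endpoints more than $C_1|z|$ apart. For a large constant $C_1$, a torn block makes the integrand of $J$ at least $cr|z|^{-3}$.

Given $v$ and $m$, each block starts at a uniform point. Let $P(z)$ be the probability that a block with vector $z$ is torn. The expected number of torn blocks is
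$$\lesssim\frac1{\log r}\int_{|z|\text{ admissible}}\frac{P(z)}{|z|^3}\,dz\lesssim\frac J{r\log r}=o(1).$$

**Step 4: rigidity.** For blocks that contain a long step, use the bound $C_1|z|$. Elsewhere, add up the individual steps. With probability at least $1-\pi\gamma^2-o(1)$,
$$d(R\xi,R(\xi+v))\le|v|+5\gamma+O(r^{-1/3}\log r).$$
Here $|v|=d(\xi,\xi+v)$, and $\gamma$ is arbitrary. Since $R$ preserves area, $d(R\xi,R\xi')$ and $d(\xi,\xi')$ have the same mean. It follows that
$$\iint|d(R\xi,R\xi')-d(\xi,\xi')|\,d\xi\,d\xi'\longrightarrow0.$$

Restrict to $\xi'\in\mathcal N$, where $R\xi'=A\xi'$, and take a weak limit of the distributions of $(\xi,R\xi)$. Every pair $(\xi,\eta)$ in the support of the limit satisfies
$$d(\eta,A\xi')=d(\xi,\xi')\qquad\text{for all }\xi'\in\mathcal N.$$

The first marginal is uniform, so we may take $\xi=e_1/2$. The right side is then $|\xi'-e_1/2|$ on the right half of $\mathcal N$, and $|\xi'+e_1/2|$ on the left half. The left side is the distance from $\xi'$ to the discrete set $A^{-1}(\eta+\mathbb Z^2)$. That set must therefore contain both $e_1/2$ and $-e_1/2$. Hence $Ae_1\in\mathbb Z^2$ and $A\in H$, a contradiction. ∎
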